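\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Outlier Detection via Innovation Search:\\ An Elementary Proof of Exact Recovery}
\author{Claude}
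\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Innovation Search (iSearch) is a robust PCA method of Rahmani and Li which scores each data point through a linear program. Their main theorem gives conditions under which the scores separate randomly distributed outliers from the inliers with probability at least $1-7\delta$. Its proof analyzes the optimal points of the programs and quotes five concentration inequalities. This paper gives a short, self-contained proof which compares the optimal values directly. Each outlier is handled by one feasible direction, and all the inliers by one sum over finitely many directions. The probability estimates are derived from the inequalities of Jensen and Markov. The proof gives the theorem with its original constants, needs fewer hypotheses, and raises the probability to $1-3\delta$.
\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) fits a low dimensional subspace to the columns of a data matrix, and a few outlying columns can ruin the fit. Robust PCA asks for the span of the remaining columns, the inliers. We study this problem under the following model from~\cite{source}.

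\begin{assumption}\label{asm}
Let $\calU$ be a fixed $r$-dimensional subspace of $\mathbb{R}^{M_1}$. The data matrix $\bD=[\bB\ \ \bA]$ has independent columns. The $n_o$ columns of $\bB$ (the outliers) are uniform on the unit sphere $\mathbb{S}^{M_1-1}$. The $n_i$ columns of $\bA$ (the inliers) are uniform on $\calU\cap\mathbb{S}^{M_1-1}$.
\end{assumption}

For each column $\bd_j$ of $\bD$, the iSearch method of Rahmani and Li~\cite{source,neurips} computes the cost
\begin{equation}\label{eq:lp}
v_j=\min\big\{\,\|\bD^T\bc\|_1 \;:\; \bc^T\bd_j=1\,\big\}.
\end{equation}
The Innovation Value of $\bd_j$ is $1/v_j$. The method collects columns in increasing order of Innovation Value until they span an $r$-dimensional subspace, and it outputs that subspace.\footnote{An optional preprocessing step restricts $\bc$ to the column space of $\bD$. This does not change $v_j$, because projecting $\bc$ onto that space does not change $\bD^T\bc$.} The main theorem of~\cite{source}, restated below as Theorem~\ref{thm:RL}, gives conditions under which
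\begin{equation}\label{eq:sep}
\max_{j>n_o}\ 1/v_j\;<\;\min_{j\le n_o}\ 1/v_j
\end{equation}
holds and the output is $\calU$ with high probability.

\textbf{Summary of Contributions:}
\begin{itemize}
\item Theorem~\ref{thm:RL} is proved without a perturbation analysis of (\ref{eq:lp}) and without quoting any concentration inequality. The proof has three short lemmas, each proved in full.
\item The proof gives a stronger statement, Theorem~\ref{thm:new}. Three conditions involving the random optimal points are replaced by two weaker, deterministic conditions, and the failure probability drops from $7\delta$ to $3\delta$.
\end{itemize}

\subsection{Notation}
The columns of $\bA$ and $\bB$ are $\ba_l$ and $\bb_l$, and $\bP$ is the orthogonal projection onto $\calU$. Throughout, $r\ge2$ and $n_o\ge1$, as the formulas of Theorem~\ref{thm:RL} require, and $0<\delta<1$. We write
\[
L_0=\log\frac1\delta,\qquad L=\log\frac{n_o}{\delta},\qquad
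\calA=\frac{n_i}{\sqrt{2\pi r}}-\sqrt{n_i}-\sqrt{\frac{n_iL_0}{2r-2}}\,.
\]

\section{Related Works}
Robust subspace recovery is surveyed in~\cite{overview}. Here we discuss only the work that bears on the proof.

\subsection{Review of the Original Proof}
The proof in~\cite{source} has two steps. The first shows that the optimal point of (\ref{eq:lp}) lies in $\calU^\perp$ for every outlier. It expands the cost around the solution of a restricted program and bounds the resulting signed sums of outliers, whose signs depend on the data (Lemmas 14 and 15 there). The second step compares the costs (Lemma 16 there). The two steps draw on five quoted inequalities (Lemmas 7--11 there), three of which are uniform over a sphere.

One of these is a lower bound on the permeance statistic of Lerman, McCoy, Tropp, and Zhang~\cite{reaper},
\begin{equation}\label{eq:alpha}
\alpha=\min\big\{\,\|\bA^T\bu\|_1 \;:\; \bu\in\calU,\ \|\bu\|_2=1\,\big\}.
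\end{equation}
In~\cite{reaper}, this statistic is estimated by symmetrization, a comparison theorem for Rademacher processes, and concentration of measure. The later analysis of clustering by Innovation Search~\cite{cluster} relies on the same bound.

\subsection{Connection and Contrast to Earlier Arguments}
Several of our ingredients are known.
\begin{itemize}
\item The reduction of the inlier costs to $\alpha$ is taken from~\cite{source}.
\item The feasible direction that we use for an outlier is also due to Rahmani and Li. It appears in their treatment of noise~\cite[Lemma 5 and Theorem 6]{source} and of a quadratic cost~\cite{leverage}. These are the closest earlier arguments. They are not used there to derive Theorem~\ref{thm:RL}. They keep the random distance from the outliers to $\calU$ in their hypotheses, and they quote uniform concentration inequalities.
\item That a minimizer in (\ref{eq:alpha}) is orthogonal to $r-1$ of the points is classical in orthogonal $\ell_1$ approximation~\cite{spath,dpcp}. Rudelson~\cite{rudelson} used this geometry to obtain lower bounds for random matrices.
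\item The comparison of spherical and Gaussian vectors in Lemma~\ref{lem:gauss}, and the two estimates drawn from it, are standard.
\end{itemize}
What we add is that the hypotheses of Theorem~\ref{thm:RL} leave enough room for these elementary tools to prove it. The first step of the original proof is then unnecessary, and so is every uniform estimate for $\bB$. Our bound on $\alpha$ has a leading constant smaller than the one quoted in~\cite{source} by the factor $\pi/(2e)$, but it follows from a count and it suffices.

\section{Proposed Approach}\label{sec:approach}
Inequality (\ref{eq:sep}) says that every inlier costs more than every outlier. We bound the two kinds of cost separately.

Let $\bd_j$ be an inlier and let $\bc$ be feasible in (\ref{eq:lp}). Then $1=(\bP\bc)^T\bd_j\le\|\bP\bc\|_2$, so $\|\bD^T\bc\|_1\ge\|\bA^T\bP\bc\|_1\ge\alpha$. Hence
\begin{equation}\label{eq:in}
v_j\ge\alpha\qquad(j>n_o).
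\end{equation}

Let $\bb_j\notin\calU$ be an outlier and let $\bw_j$ be the unit vector along $(\bI-\bP)\bb_j$. The vector $\bc=\bw_j/\|(\bI-\bP)\bb_j\|_2$ satisfies $\bc^T\bb_j=1$ and $\bA^T\bc=0$. Substituting it into (\ref{eq:lp}) gives
\begin{equation}\label{eq:out}
v_j\le1+\frac{\sum_{l\ne j}|\bw_j^T\bb_l|}{\sqrt{1-\|\bP\bb_j\|_2^2}}\qquad(j\le n_o).
\end{equation}

Both bounds can be estimated using independence. In (\ref{eq:out}), the direction $\bw_j$ is determined by one outlier and is tested against the others. In (\ref{eq:alpha}), we will see that only finitely many directions matter. Each of them is determined by $r-1$ inliers and is tested against the others.

\section{Theoretical Studies}
We first restate the theorem of~\cite{source} and then give the stronger statement from which it follows. Complete proofs are in the Appendix.

\subsection{Randomly Distributed Outliers}
\begin{definition}
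Let $\bc_j^*$ be an optimal point of (\ref{eq:lp}). Put $\chi=\max_{j\le n_o}\|\bc_j^*\|_2$, and let $n_z'$ be the maximum over $j\le n_o$ of the number of outliers orthogonal to $\bc_j^*$. Put
\begin{align*}
\sqrt{c_\delta}&=3\max\left(1,\ \sqrt{\frac{8\pi M_1}{(M_1-1)r}},\ \sqrt{\frac{8M_1L}{(M_1-1)r}}\right),\\
\sqrt{c_\delta''}&=3\max\left(1,\ \sqrt{\frac{8\pi M_1}{M_1-1}},\ \sqrt{\frac{16M_1L}{M_1-1}}\right),\\
\eta_\delta&=\max\left(\frac43\log\frac{2M_1}{\delta},\ \sqrt{\frac{4n_o}{M_1}\log\frac{2M_1}{\delta}}\right).
\end{align*}
\end{definition}

\begin{remark}
The statement printed in~\cite{source} has $n_0$ for $n_o$ and $M$ for $M_1$ in places, and it omits the second comma in $c_\delta$. The formula above is the one in~\cite[Lemma 15]{source}, where this constant is derived.
\end{remark}

\begin{theorem}[{Rahmani and Li~\cite[Theorem 1]{source}}]\label{thm:RL}
Under Assumption~\ref{asm}, suppose that
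\begin{align}
\calA&>2n_z'\sqrt{\frac{c_\delta r}{M_1}}+2\sqrt{\frac{n_oc_\delta rL}{M_1}}\,,\label{eq:c1}\\
\calA&>\Bigg[\frac{n_o}{M_1}+\sqrt{\frac{4n_o}{M_1}}+\sqrt{\frac{2n_oL_0}{(M_1-1)M_1}}+\sqrt{\frac{n_oc_\delta''L}{M_1^2}}\notag\\
&\qquad\quad+n_z'\sqrt{\frac{c_\delta''}{M_1^2}}+\sqrt{\frac{n_oL}{M_1^2}+\frac{\eta_\delta L}{M_1}}\,\Bigg]\sqrt{\frac{4M_1c_\delta}{M_1-c_\delta r}}\,,\label{eq:c2}\\
\calA&>\chi\frac{n_o}{\sqrt{M_1}}+2\sqrt{n_o}\,(1+\sqrt\chi)+2\sqrt{\frac{2\chi n_oL_0}{M_1-1}}\,.\label{eq:c3}
\end{align}
Then, with probability at least $1-7\delta$, inequality (\ref{eq:sep}) holds and iSearch outputs $\calU$.
\end{theorem}

Condition (\ref{eq:c2}) includes the requirement $M_1>c_\delta r$, since otherwise its right side is not a real number. The original proof needs this too: it divides by $1-c_\delta r/M_1$, its lower bound on the squared distance from an outlier to $\calU$.

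The quantities $\chi$ and $n_z'$ are random. We show that if (\ref{eq:c1})--(\ref{eq:c3}) hold for even one realization of the data, then the conclusion has unconditional probability at least $1-3\delta$. In particular, the event that the conditions hold and the conclusion fails always has probability at most $3\delta$.

\subsection{A Guarantee with Fewer Conditions}
\begin{theorem}\label{thm:new}
Under Assumption~\ref{asm}, suppose that
\begin{equation}\label{eq:new}
M_1\ge\max(9r,\,72L)\qquad\text{and}\qquad\calA\ge\frac{n_o}{\sqrt{M_1}}+2\sqrt{n_o}\,.
\end{equation}
Then, with probability at least $1-3\delta$, inequality (\ref{eq:sep}) holds and iSearch outputs $\calU$.
\end{theorem}

\noindent\textbf{Proof Sketch:} With high probability, every outlier has $\|\bP\bb_j\|_2\le1/2$, and (\ref{eq:out}) bounds its cost by $(2/\sqrt3)\calA$. A sum over the directions orthogonal to $r-1$ inliers gives $\alpha\ge(\pi/e)\calA$. The theorem follows because $2/\sqrt3<\pi/e$.

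\smallskip
The conditions (\ref{eq:new}) involve only the dimensions, the sample sizes, and $\delta$, so they can be checked without solving (\ref{eq:lp}). In deducing them from the hypotheses of Theorem~\ref{thm:RL}, we do not use (\ref{eq:c1}), we use (\ref{eq:c2}) only through $M_1>c_\delta r$, and we replace $\chi$ by $1$ in (\ref{eq:c3}).

\section{Conclusion}
The recovery guarantee of iSearch for randomly distributed outliers follows from a direct comparison of costs. The argument does not show that the optimal directions of the outliers lie in $\calU^\perp$. That property is an intermediate step in~\cite{source} and is not part of the theorem. The separate guarantees of~\cite{source} for other data models are not treated here.

\begin{thebibliography}{9}
\bibitem{source} M.~Rahmani and P.~Li, ``Outlier detection and data clustering via innovation search,'' arXiv:1912.12988, 2019.
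\bibitem{neurips} M.~Rahmani and P.~Li, ``Outlier detection and robust PCA using a convex measure of innovation,'' in \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{overview} G.~Lerman and T.~Maunu, ``An overview of robust subspace recovery,'' \emph{Proc. IEEE}, vol.~106, 2018, arXiv:1803.01013.
\bibitem{reaper} G.~Lerman, M.~McCoy, J.~A. Tropp, and T.~Zhang, ``Robust computation of linear models by convex relaxation,'' \emph{Found. Comput. Math.}, vol.~15, 2015, arXiv:1202.4044.
\bibitem{cluster} W.~Li, M.~Rahmani, and P.~Li, ``Provable data clustering via innovation search,'' arXiv:2108.06888, 2021.
\bibitem{leverage} M.~Rahmani and P.~Li, ``Closed-form, provable, and robust PCA via leverage statistics and innovation search,'' arXiv:2106.12190, 2021.
\bibitem{spath} H.~Sp\"ath and G.~A. Watson, ``On orthogonal linear $\ell_1$ approximation,'' \emph{Numer. Math.}, vol.~51, 1987.
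\bibitem{dpcp} M.~C. Tsakiris and R.~Vidal, ``Dual principal component pursuit,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018, arXiv:1510.04390.
\bibitem{rudelson} M.~Rudelson, ``Lower estimates for the singular values of random matrices,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~342, 2006.
\end{thebibliography}

\bigskip
\noindent\textbf{Appendix}

\section{Proofs of the Theorems}
A uniform point on a sphere lies in a given proper subspace with probability zero. Hence, almost surely, any $r$ or fewer inliers are linearly independent. We use this fact and the following three lemmas, which are proved in Section~\ref{sec:lemmas}. The first lemma is the tool for the other two.

\begin{lemma}\label{lem:gauss}
Let $\bx_1,\dots,\bx_m$ be independent and uniform on the unit sphere of an $N$-dimensional Euclidean space, and let $\bQ$ be a fixed orthogonal projection of rank $q$ in that space. Put $Z=N\sum_{l=1}^m\|\bQ\bx_l\|_2^2$ and $k=mq\ge1$.
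\begin{enumerate}
\item[(a)] For $t\ge0$, we have $\Prob\big[\sqrt Z>\sqrt k+t\big]\le e^{-t^2/2}$.
\item[(b)] If $k=1$ and $s>0$, then $\E\,e^{-s\sqrt Z}\le s^{-1}\sqrt{2/\pi}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Outliers]\label{lem:out}
Under Assumption~\ref{asm}, suppose that $M_1\ge\max(9r,72L)$. With probability at least $1-2\delta$,
\[
\max_{j\le n_o}v_j\le\frac2{\sqrt3}\left(\frac{n_o}{\sqrt{M_1}}+2\sqrt{n_o}\right).
\]
\end{lemma}

\begin{lemma}[Inliers]\label{lem:in}
Under Assumption~\ref{asm}, suppose that $n_i\ge r$. With probability at least $1-\delta$,
\[
\alpha\ge\frac1e\sqrt{\frac{\pi}{2r}}\,\big(n_i-2\sqrt{n_ir}-L_0\big).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:new}}
By (\ref{eq:new}) and the definition of $\calA$,
\[
0<\sqrt{2\pi r}\,\calA=n_i-\sqrt{2\pi n_ir}-\sqrt{\frac{\pi r}{r-1}\,n_iL_0}\;\le\;n_i-2\sqrt{n_ir}-\sqrt{n_iL_0}\,.
\]
This forces $n_i>r$ and $n_i>L_0$. Thus $\sqrt{n_iL_0}\ge L_0$, and so $n_i-2\sqrt{n_ir}-L_0\ge\sqrt{2\pi r}\,\calA$. The bound of Lemma~\ref{lem:in} is therefore at least $(\pi/e)\calA$. By (\ref{eq:new}), the bound of Lemma~\ref{lem:out} is at most $(2/\sqrt3)\calA$. Since $2/\sqrt3<1.155<\pi/e$, the two lemmas and (\ref{eq:in}) give
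\[
\max_{j\le n_o}v_j\;\le\;\frac2{\sqrt3}\,\calA\;<\;\frac\pi e\,\calA\;\le\;\min_{j>n_o}v_j
\]
with probability at least $1-3\delta$. This is (\ref{eq:sep}). On this event the $r$ columns with the smallest Innovation Values are inliers. They are almost surely linearly independent, so iSearch outputs $\calU$. \qed

\subsection{Proof of Theorem~\ref{thm:RL}}
Condition (\ref{eq:c2}) requires $M_1>c_\delta r$, and $c_\delta r\ge\max(9r,72L)$ by the definition of $c_\delta$. Also $1=\bd_j^T\bc_j^*\le\|\bc_j^*\|_2$, so $\chi\ge1$, and (\ref{eq:c3}) gives $\calA>n_o/\sqrt{M_1}+4\sqrt{n_o}$. Hence the deterministic conditions (\ref{eq:new}) hold, and Theorem~\ref{thm:new} applies. \qed

\section{Proofs of the Intermediate Results}\label{sec:lemmas}

\noindent\textbf{Proof of Lemma~\ref{lem:gauss}}\\
Let $R_1,\dots,R_m$ be independent of each other and of the $\bx_l$, each distributed as the length of a standard Gaussian vector in dimension $N$. The vectors $R_l\bx_l$ are independent standard Gaussian vectors, so $W=\sum_lR_l^2\|\bQ\bx_l\|_2^2$ is chi-square with $k$ degrees of freedom. Since $\E R_l^2=N$, we have $Z=\E[W\mid\bx_1,\dots,\bx_m]$. By Jensen's inequality,
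\[
\E\,\phi(Z)\le\E\,\phi(W)\qquad\text{for every convex }\phi:[0,\infty)\to[0,\infty).
\]

(a) Put $y=1+t/\sqrt k$ and $s=(1-y^{-2})/2\in[0,1/2)$. Then $\E e^{sZ}\le\E e^{sW}=(1-2s)^{-k/2}=y^k$. Markov's inequality and $y\le e^{y-1}$ give
\[
\Prob[Z>ky^2]\le y^ke^{-k(y^2-1)/2}\le e^{-k(y-1)^2/2}=e^{-t^2/2}.
\]

(b) The function $z\mapsto e^{-s\sqrt z}$ is convex, and $\sqrt W$ has density at most $\sqrt{2/\pi}$ when $k=1$. Hence $\E e^{-s\sqrt Z}\le\sqrt{2/\pi}\int_0^\infty e^{-sy}\,dy=s^{-1}\sqrt{2/\pi}$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:out}}\\
Fix $j\le n_o$. We apply Lemma~\ref{lem:gauss}(a) twice with $t=\sqrt{2L}\le\sqrt{M_1}/6$. The first application is to $\bb_j$ and $\bP$. The second, conditionally on $\bb_j$, is to the other outliers (if there are any) and the projection onto $\bw_j$. It follows that each of the inequalities
\[
\|\bP\bb_j\|_2\le\sqrt{\frac r{M_1}}+\frac16\le\frac12\,,\qquad
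\Big(\sum_{l\ne j}(\bw_j^T\bb_l)^2\Big)^{1/2}\le\sqrt{\frac{n_o}{M_1}}+\frac16
\]
fails with probability at most $e^{-L}=\delta/n_o$. When both hold, (\ref{eq:out}) and the Cauchy--Schwarz inequality give
\[
v_j\le1+\frac2{\sqrt3}\left(\frac{n_o}{\sqrt{M_1}}+\frac{\sqrt{n_o}}6\right)\le\frac2{\sqrt3}\left(\frac{n_o}{\sqrt{M_1}}+2\sqrt{n_o}\right).
\]
A union bound over $j$ completes the proof. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:in}}\\
Let $\bu$ attain the minimum in (\ref{eq:alpha}). We claim that $\bu$ is orthogonal to at least $r-1$ inliers. Suppose it is orthogonal to at most $r-2$ of them. Then $\alpha>0$, and some unit vector $\bh\in\calU$ is orthogonal both to those inliers and to $\bu$. For small $t>0$, every $\ba_l^T(\bu\pm t\bh)$ has the same sign (positive, negative, or zero) as $\ba_l^T\bu$. Hence
\[
\|\bA^T(\bu+t\bh)\|_1+\|\bA^T(\bu-t\bh)\|_1=2\alpha .
\]
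By (\ref{eq:alpha}), each term on the left is at least $\alpha\sqrt{1+t^2}>\alpha$. This contradiction proves the claim.

Put $d=r-1$. For each set $S$ of $d$ inliers, let $\bu_S\in\calU$ be a unit vector orthogonal to them. Almost surely it is unique up to sign, and the claim gives $\alpha=\min_S\|\bA^T\bu_S\|_1$.

Put $\lambda=e\sqrt{2r/\pi}$. Lemma~\ref{lem:gauss}(b), applied in $\calU$ with $s=\lambda/\sqrt r$, gives $\E e^{-\lambda|\ba_l^T\bw|}\le1/e$ for every fixed unit vector $\bw\in\calU$. Conditionally on the inliers in $S$, the direction $\pm\bu_S$ is fixed, and the other $n_i-d$ inliers are independent and uniform. Therefore
\[
\E e^{-\lambda\alpha}\le\sum_S\E e^{-\lambda\|\bA^T\bu_S\|_1}\le\binom{n_i}{d}e^{d-n_i}\le\left(e\sqrt{\frac{n_i}{d}}\right)^{2d}e^{-n_i}\le e^{2\sqrt{n_ir}-n_i}.
\]
The third inequality uses $\binom{n_i}{d}\le(en_i/d)^d$, and the fourth uses $ez\le e^z$ and $d\le r$. By Markov's inequality,
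\[
\Prob\big[\lambda\alpha<n_i-2\sqrt{n_ir}-L_0\big]\le e^{-L_0}=\delta ,
\]
which is the assertion of the lemma. \qed

\end{document}
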